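\documentclass[runningheads]{llncs}
\usepackage{amssymb, amsmath, stmaryrd, proof, hyperref}

\newcommand{\imp}{\supset}
\newcommand{\ifl}{\mathsf{IF}}
\newcommand{\calc}{\mathsf{LNIF}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\cf}{\mathrm{cf}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\tr}[1]{[#1]^{+}}
\newcommand{\fa}[1]{[#1]^{-}}
\newcommand{\nm}[1]{\langle #1\rangle}

\begin{document}

\title{First-Order G\"odel Logics of Uncountable Linear Frames via Linear Nested Sequents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{G\"odel Logics of Uncountable Linear Frames}
\institute{}
\maketitle

\begin{abstract}
We study the constant-domain predicate logics of linear Kripke frames of arbitrary cardinality. To each frame we attach a \emph{gap digraph}, which records the cofinalities of its gaps, and to each finite digraph $G$ a cut-free linear nested calculus $\calc(G)$. For \emph{uniform} frames with a finite gap digraph, which include $\mathbb{R}$ and all ordered fields of size below $\aleph_\omega$, we prove that the calculus derives exactly the valid sentences, and that inclusion between the logics is the converse of digraph homomorphism. Hence every countable partial order embeds into the recursively enumerable logics of single linear frames. We also show that not all of these logics are finitely axiomatizable. Among all linear frames, we characterize those whose logic is intuitionistic fuzzy logic. Last, frames of size $\aleph_1$ have continuum many logics, whereas countable frames are known to have only countably many.

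\keywords{Cofinality $\cdot$ Digraph homomorphism $\cdot$ Fuzzy logic $\cdot$ G\"odel logic $\cdot$ Intermediate logic $\cdot$ Linear nested sequents}
\end{abstract}

\section{Introduction}

Intuitionistic fuzzy logic ($\ifl$) is the first-order G\"odel logic of the truth values $[0,1]$~\cite{Hor69,TakTit84}. In relational terms, it is the logic of all linear frames with constant domains. Each single linear frame $W$ thus determines an extension $\Log(W)$ of $\ifl$. Takano proved that $\Log(\mathbb{Q})=\ifl$ and axiomatized $\Log(\mathbb{R})$~\cite{Tak87}, and Minari, Takano, and Ono studied the logics of ordinals~\cite{MinTakOno90}.

For countable frames, much is known. Beckmann and Preining showed that their logics are exactly the G\"odel logics of closed subsets of $[0,1]$~\cite{BecPre07}. There are only countably many of these~\cite{BecGolPre08}. Apart from the finite-valued ones, just two are recursively enumerable (r.e.), namely $\ifl$ and its extension by $\forall x\neg\neg A\imp\neg\neg\forall xA$~\cite{BaaPreZac07}.

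Analytic calculi for $\ifl$ have been given with hypersequents~\cite{BaaZac00}, with nested sequents~\cite{Lyo23}, and with Lellmann's linear nested sequents~\cite{Lel15}. The last of these is Lyon's calculus $\calc$~\cite{Lyo20}, which extends a propositional system of Kuznets and Lellmann~\cite{KuzLel18}. Lyon proposed adapting it to other first-order G\"odel logics. He also suggested, with non-constant domains in mind, that one might change its logic through side conditions on the quantifier rules.

A failed proof search in $\calc$ builds a linear frame by inserting one world at a time. We ask which rules make the outcome fit into a frame $W$ given in advance. Our answer uses the \emph{gap digraph} $G(W)$. It has an edge $(\kappa,\lambda)$ whenever $W$ has a gap with cofinality $\kappa$ on the left and coinitiality $\lambda$ on the right, and it marks the cofinality of $W$. A dense frame is \emph{uniform} if, roughly, these cardinals and gaps recur in every interval (Def.~\ref{def:uniform}). All ordered fields are uniform. We prove the following in ZFC, always for constant domains.

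\begin{itemize}
\item[$\blacktriangleright$] \emph{Calculi}: If $W$ is uniform and $G(W)$ is finite, then the cut-free calculus $\calc(G(W))$ derives exactly $\Log(W)$ (Thm.~\ref{thm:class}).

\item[$\blacktriangleright$] \emph{Classification}: For two such frames, $\Log(W')\subseteq\Log(W)$ iff there is a homomorphism from $G(W)$ to $G(W')$ (Thm.~\ref{thm:class}).

\item[$\blacktriangleright$] \emph{Axiomatizability}: Every countable partial order embeds into the r.e.\ logics of single linear frames, and not all of these logics are finitely axiomatizable (Cor.~\ref{cor:order} and~\ref{cor:nfa}).

\item[$\blacktriangleright$] \emph{Frames for $\ifl$}: An arbitrary linear frame $W$ has the logic $\ifl$ iff it has an unbounded set of gaps, each having cofinality $\cf(W)$ on both sides and each being a two-sided limit of the others (Thm.~\ref{thm:if}).

\item[$\blacktriangleright$] \emph{Counting}: Linear frames of size $\aleph_1$ have $2^{\aleph_0}$ logics (Thm.~\ref{thm:continuum}). The countability theorem therefore fails at the first uncountable cardinal.
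\end{itemize}

To our knowledge, no cut-free calculus was previously available even for $\Log(\mathbb{R})$. In contrast to $\calc$, our calculi annotate their sequents, and we prove the admissibility of cut semantically.

Several tools are borrowed. That first-order conditions can force two cofinalities to agree, while unconnected cofinalities can be adjusted independently, is the idea behind Shelah's cofinality quantifier~\cite{CasZie,She75}. Characters of gaps, dense orders with prescribed characters, and condensation arguments go back to Hausdorff~\cite{Hau08}. We stretch a countermodel in the manner of Ehrenfeucht and Mostowski~\cite{EhrMos56}. Lem.~\ref{lem:scattered} is a form of a known fact about chains in such models~\cite{ChaPou83}, and Lem.~\ref{lem:embed} adds a continuity requirement to embeddings of the kind studied by Laver~\cite{Lav71}. Parameters indexed by formulae are familiar from liberalized $\delta$-rules~\cite{BecHahSch93}, and coding stationary sets into linear orders is a standard device (cf.~\cite{Bau76}).

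The paper is organized as follows. Sect.~\ref{sec:prelim} introduces frames and gap digraphs. Sect.~\ref{sec:calc} defines $\calc(G)$ and proves it sound and complete. Sect.~\ref{sec:class} derives the results listed above, and Sect.~\ref{sec:concl} concludes. Two lemmata on linear orders are proved in App.~\ref{app}.

\section{Logical Preliminaries}\label{sec:prelim}

As in~\cite{Lyo20}, formulae are built from countably many variables and predicates with $\bot,\land,\lor,\imp,\forall,\exists$. There is no equality and there are no function symbols. We use $\neg$ and $\leftrightarrow$ as the usual abbreviations. A \emph{$D$-sentence} is a sentence with constants from a set $D$. Initial and final segments of a linear order may be empty.

\begin{definition}[Frames, Models]
A \emph{frame} is a non-empty linear order $W$ of \emph{worlds}. A \emph{model} on $W$ consists of a non-empty set $D$, of any cardinality, and a final segment $\tr{A}$ of $W$ for each atomic $D$-sentence $A$. We put $\tr{\bot}=\emptyset$, interpret $\land,\forall$ by intersections and $\lor,\exists$ by unions, and let $w\in\tr{A\imp B}$ iff every $u\geq w$ in $\tr{A}$ lies in $\tr{B}$. The sentence $A$ is \emph{true} on $\tr{A}$ and \emph{false} on $\fa{A}:=W\setminus\tr{A}$. $\Log(W)$ is the set of sentences true at all worlds of all models on $W$.
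\end{definition}

If formulae are identified with their universal closures, then $\Log(W)$ contains $\ifl$ and is closed under substitution, modus ponens, and generalization~\cite{GabSheSkv09}. We will use Takano's theorem that $\Log(\mathbb{Q})=\ifl$~\cite{Tak87}. A \emph{cone} of $W$ is a set $\{w\mid w\geq w_0\}$, and $w_0$ is its \emph{root}. Truth at a world does not depend on earlier worlds, so $A\notin\Log(W)$ iff $A$ is false at the root of a model on some cone. At the root, $A\imp B$ is true iff $\fa{B}\subseteq\fa{A}$.

A \emph{cut} of a linear order is a pair $(Y,Z)$ of an initial segment and its complement. It is a \emph{gap} if both halves are non-empty, $Y$ has no last element, and $Z$ has no first element. The \emph{character} of the gap is the pair formed by the cofinality of $Y$ and the coinitiality of $Z$. An \emph{interval} of a frame is a set $(u,v)$ with $u<v$. A frame is \emph{dense} if it has at least two worlds and no empty interval. An order is \emph{scattered} if it contains no copy of $\mathbb{Q}$. We write $\kappa^*$ for the reverse of $\kappa$.

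\begin{definition}[Gap Digraph]
A \emph{digraph} is a triple $G=(V,E,T)$, where $V\neq\emptyset$, $E\subseteq V^2$, and $T\subseteq V$ contains at most one vertex, called \emph{marked}. We write $G\to G'$ if there is a \emph{homomorphism}, i.e.\ a map preserving edges and the mark.

The edges of the \emph{gap digraph} $G(W)$ are the characters of the gaps of $W$. If $W$ has no last world, then $\cf(W)$ is marked; otherwise no vertex is. The vertices are $\omega$, the ends of the edges, and the marked vertex.
\end{definition}

For example, $G(\mathbb{Q})$ is a marked vertex with a loop, and $G(\mathbb{R})$ is a marked vertex without a loop.

\begin{definition}[Rich and Uniform Frames]\label{def:uniform}
A dense frame $W$ is \emph{$G$-rich} if there is a map $g$ from $V$ to infinite regular cardinals such that:
\begin{enumerate}
\item for $k\in V$, both $g(k)$ and $g(k)^*$ embed into every interval;
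\item for $(k,l)\in E$, every interval contains a gap of character $(g(k),g(l))$;
\item for $k\in T$, $W$ has no last world and $\cf(W)=g(k)$.
\end{enumerate}
It is \emph{uniform} if it is $G(W)$-rich via the identity map.
\end{definition}

If $W$ is uniform and $G\to G(W)$, then $W$ is $G$-rich. An ordered field is order-isomorphic to its reverse and to each of its intervals, so it is uniform. If $|W|<\aleph_\omega$, then $G(W)$ is finite.

\begin{lemma}\label{lem:exist}
For each finite digraph $G$ there is a uniform frame $W_G$ such that $G(W_G)$ is $G$ up to isolated unmarked vertices. In particular, $G\to G(W_G)\to G$.
\end{lemma}

\begin{proof}
Identify the vertices with $\omega_0,\ldots,\omega_r$. Let $B$ be the ordered sum of $\omega_r$, $\omega_r^*$, and one summand $\kappa+\lambda^*$ for each edge $(\kappa,\lambda)$. Call the middle gap of each such summand \emph{protected}. Let $X_0$ be the marked cardinal, or a two-element order if there is none. Obtain $X_{n+1}$ by inserting a copy of $B$ between any two adjacent points of $X_n$, and put $X=\bigcup_nX_n$.

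Each $X_n$ is scattered, so any two of its points enclose an adjacent pair. Thus every interval of $X$ contains a copy of $B$. No point is ever inserted into a protected gap, so such gaps keep their characters in $X$. Let $W_G$ arise by putting a new point into each unprotected gap of $X$. Its gaps are exactly the protected ones, and $X_0$ is cofinal in it. \qed
\end{proof}

A family $(F(a))_{a\in D}$ of initial segments, or of final segments, is \emph{open} if it has no greatest member. Its union then has no last (resp.\ first) element. The cofinality (resp.\ coinitiality) of the union is the \emph{length} of the family. Families $F,F'$ are \emph{aligned} if any two elements of $D$ can be listed as $a,b$ so that $F(a)\subseteq F(b)$ and $F'(a)\subseteq F'(b)$.

\begin{lemma}\label{lem:align}
Aligned open families have the same length.
\end{lemma}

\begin{proof}
The length of $F$ is the least size of a set $D'\subseteq D$ such that the $F(b)$ with $b\in D'$ cover the union. Given such a $D'$ and $a\in D$, we have $F(a)\subsetneq F(b)$ for some $b\in D'$, whence $F'(a)\subseteq F'(b)$. So $D'$ also serves for $F'$, and the claim follows by symmetry. \qed
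\end{proof}

\section{Soundness and Completeness of $\calc(G)$}\label{sec:calc}

Fix a finite digraph $G=(V,E,T)$. A \emph{colour} is an element of $V\cup\{*\}$, and a \emph{$k$-index} is a pair $(k,i)$ with $k\in V$ and $i\in\mathbb{N}$. A sentence is \emph{quantified} if it has the form $\forall xB$ or $\exists xB$.

Parameters and sentences are generated simultaneously. There is a parameter $a_0$, and every quantified sentence $Q$, which may itself contain parameters, yields a parameter $c_Q$ and a parameter $c_{Q,k,i}$ for each index $(k,i)$. A \emph{name} is either the symbol $o$ or a pair $\nm{A,B}$ of sentences. Parameters, sentences, and names are \emph{expressions}. Occurrences in an expression include those nested within subscripts.

A \emph{sequent} has the form
\[
\chi\ \triangleright\ \Gamma_0\vdash_{o}\Delta_0\sslash\Gamma_1\vdash_{n_1}\Delta_1\sslash\cdots\sslash\Gamma_m\vdash_{n_m}\Delta_m .
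\]
The $\Gamma_i,\Delta_i$ are finite sets of sentences, the components have distinct names, and $\chi$ colours finitely many quantified sentences. Informally, the colour $*$ says that a single witness works at all relevant worlds, and a colour in $V$ guesses the cofinality of the witnesses needed otherwise. We use three pieces of notation.
\begin{itemize}
\item $\g\{\Gamma\vdash\Delta\}_n$ results from adding $\Gamma$ and $\Delta$ to the two sides of the component $n$ of $\g$. These formulae may already be present, so a rule may retain its principal formula in the premises.
\item $\g[Q\mapsto k]$ results from giving the uncoloured sentence $Q$ the colour $k$.
\item $\g+\nm{A,B}$ is the list of all sequents obtained by inserting $A\vdash_{\nm{A,B}}B$ directly after some component of $\g$. If that name is already in use, the list consists of $\g\{A\vdash B\}_{\nm{A,B}}$ alone.
\end{itemize}
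Insertion at every position is what the rules $(\imp_{r1})$ and $(\imp_{r2})$ of~\cite{KuzLel18,Lyo20} achieve step by step for the positions following the principal formula. The next condition replaces the eigenvariable condition.

\begin{definition}[Availability]
If $\chi(Q)=*$, then $c_Q$ is \emph{available for $Q$ at} every name. If $\chi(Q)=k\in V$, then $c_{Q,k,i}$ is \emph{available for $Q$ at $n$} provided that $j<i$ for every $k$-index $(k,j)$ occurring in $n$.
\end{definition}

\begin{figure}[t]
\noindent\hrule
\[
\infer[(id)]{\g\{p(\vec a)\vdash p(\vec a)\}_n}{}
\qquad
\infer[(\bot_l)]{\g\{\bot\vdash\}_n}{}
\]
\[
\infer[(lift)^{1}]{\g\{A\vdash\}_n}{\g\{A\vdash\}_m}
\qquad
\infer[(lwr)^{1}]{\g\{\vdash A\}_m}{\g\{\vdash A\}_n}
\]
\[
\infer[(\land_l)]{\g\{A\land B\vdash\}_n}{\g\{A,B\vdash\}_n}
\qquad
\infer[(\land_r)]{\g\{\vdash A\land B\}_n}{\g\{\vdash A\}_n & \g\{\vdash B\}_n}
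\]
\[
\infer[(\lor_l)]{\g\{A\lor B\vdash\}_n}{\g\{A\vdash\}_n & \g\{B\vdash\}_n}
\qquad
\infer[(\lor_r)]{\g\{\vdash A\lor B\}_n}{\g\{\vdash A,B\}_n}
\]
\[
\infer[(\imp_l)]{\g\{A\imp B\vdash\}_n}{\g\{\vdash A\}_n & \g\{B\vdash\}_n}
\qquad
\infer[(\imp_r)]{\g\{\vdash A\imp B\}_n}{\g\{\vdash B\}_n+\nm{A,B}}
\]
\[
\infer[(\forall_l)]{\g\{\forall xA\vdash\}_n}{\g\{A[a/x]\vdash\}_n}
\qquad
\infer[(\forall_r)^{2}]{\g\{\vdash\forall xA\}_n}{\g\{\vdash A[c/x]\}_n}
\]
\[
\infer[(\exists_l)^{2}]{\g\{\exists xA\vdash\}_n}{\g\{A[c/x]\vdash\}_n}
\qquad
\infer[(\exists_r)]{\g\{\vdash\exists xA\}_n}{\g\{\vdash A[a/x]\}_n}
\]
\[
\infer[(col)^{3}]{\g}{\g[Q\mapsto k]\text{ for every colour }k}
\]
\[
\infer[(gap)^{4}]{\g}{\g+\nm{Q,Q'} & \g+\nm{Q',Q}}
\qquad
\infer[(end)^{5}]{\g}{\g+\nm{Q,\bot}}
\]
\hrule
\caption{The calculus $\calc(G)$. The parameter $a$ is arbitrary. Side conditions: (1) $n$ precedes $m$; (2) $c$ is available for the principal formula at $n$; (3) $Q$ is an uncoloured quantified sentence belonging to a component of $\g$; (4) $Q$ is universal, $Q'$ is existential, and $(\chi(Q),\chi(Q'))\in V^2\setminus E$; (5) $Q$ is universal and $\chi(Q)\in V\setminus T$.}
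\label{fig:calc}
\end{figure}

The calculus is shown in Fig.~\ref{fig:calc}. A \emph{derivation of} a parameter-free sentence $A$ is one of $\emptyset\ \triangleright\ \vdash_oA$, and $\ifl(G)$ is the set of derivable sentences. Derivations are finite, so $\ifl(G)$ is r.e. Every member of a component in a derivation of $A$ is $\bot$ or an instance of a subformula of $A$. The rule $(cut)$, which infers $\g$ from $\g\{\vdash A\}_n$ and $\g\{A\vdash\}_n$, is not part of the calculus.

To see the effect of colours, let $Q=\forall x\,p(x)$ and $Q'=\exists x\,q(x)$ have colours $k,l\in V$, and put $a=c_{Q,k,0}$ and $b=c_{Q',l,0}$. If $k\neq l$, then $a$ is available for $Q$ at $\nm{p(b),Q}$ and $b$ is available for $Q'$ at $\nm{Q',q(a)}$. Each witness thus behaves as though it had been chosen after the other. If $k=l$, this is forbidden.

We prove soundness in a local form, which will be needed for Cor.~\ref{cor:nfa}.

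\begin{theorem}[Soundness]\label{thm:sound}
Let $A$ have a derivation in $\calc(G)$, possibly using $(cut)$. There is a number $N$ such that $A\in\Log(W)$ whenever $G(W)$ is finite and each of its induced subgraphs with at most $N$ vertices has a homomorphism to $G$. In particular, $A\in\Log(W)$ if $G(W)$ is finite and $G(W)\to G$.
\end{theorem}

\begin{proof}
Let $m$ parameters occur in the derivation $\Pi$. Let $\mathcal{Q}$ be the finite set of quantified sentences that are coloured in $\Pi$ or are subscripts of its parameters, and put $N=2^m|\mathcal{Q}|$. Suppose that $W$ is as stated, but $A$ is false at the root $w_0$ of a model on a cone of $W$. Let $D$ be its domain and fix $d_0\in D$.

\emph{Witnesses.} For a $D$-sentence $q=\forall xB$, put $Y(q)=\fa{q}$, and say that $d$ is a \emph{witness} at the worlds of $\fa{B[d/x]}$. For $q=\exists xB$, use $\tr{q}$ and $\tr{B[d/x]}$ instead. Call $q$ \emph{attained} if some $d_q$ is a witness throughout $Y(q)$. Otherwise $Y(q)$ is the union of an open family, whose length we call $\kappa(q)$. In that case fix $D_q\subseteq D$ of size $\kappa(q)$ containing a witness for each world of $Y(q)$. Every subset of $Y(q)$ of size below $\kappa(q)$ is bounded on the relevant side, and so has a common witness in $D_q$.

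Let $\omega=\kappa_1<\cdots<\kappa_r$ be the vertices of $G(W)$. The \emph{level} of an unattained $q$ is the least $j$ with $\kappa(q)\leq\kappa_j$, or $r$ if there is no such $j$. For $D$-sentences $B,C$, fix a world $w(B,C)\in\tr{B}\cap\fa{C}$, taking $w_0$ if this set is empty. An assignment $\sigma$ of elements of $D$ to the parameters of $\Pi$ interprets names by $o^\sigma=w_0$ and $\nm{B,C}^\sigma=w(B^\sigma,C^\sigma)$.

\emph{Selecting witnesses.} Let $b$ bound the numbers in the indices of $\Pi$. We choose elements $s_{j,i}(q)\in D_q$ for all $q$ of level $j$. We treat $j=r,\ldots,1$ in this order, and for fixed $j$ we treat $i=0,\ldots,b$ in this order.

At stage $(j,i)$, put $D^0=\{d_0\}$. To obtain $D^{t+1}$ from $D^t$, consider each $q$ arising from a member of $\mathcal{Q}$ by an assignment into $D^t$. Add $d_q$ if $q$ is attained, all of $D_q$ if $q$ has level below $j$, and all elements $s_{j',i'}(q)$ chosen at earlier stages. The set $D^m$ is finite if $j=1$, and has size at most $\kappa_{j-1}$ otherwise. The same holds for
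\[
Z_{j,i}=\{n^\sigma\mid n\text{ is a name in }\Pi\text{ and }\sigma\text{ takes values in }D^m\}.
\]
For $q$ of level $j$ we thus have $|Z_{j,i}|<\kappa(q)$. Let $s_{j,i}(q)\in D_q$ be a common witness on $Z_{j,i}\cap Y(q)$.

\emph{The assignment.} Any map $h:\{\kappa_1,\ldots,\kappa_r\}\to V$ determines an assignment $\sigma_h$ by recursion on the nesting depth of parameters. Let $q=Q^{\sigma_h}$. Send $c_Q$ to $d_q$ if $q$ is attained. Send $c_{Q,k,i}$ to $s_{j,i}(q)$ if $q$ has level $j$ and $h(\kappa_j)=k$. Send all remaining parameters to $d_0$.

Once the earlier values are fixed, each parameter has at most two possible values, whatever $h$ is. So there are at most $2^m$ assignments $\sigma_h$. The set $U$ of those $\kappa_j$ for which $j$ is the level of some $Q^{\sigma_h}$, with $Q\in\mathcal{Q}$ and $h$ arbitrary, therefore has at most $N$ elements. Fix an $h$ that is a homomorphism on $U$, and put $\sigma=\sigma_h$. The \emph{correct colour} of $Q\in\mathcal{Q}$ is $*$ if $Q^\sigma$ is attained, and $h(\kappa_j)$ if $Q^\sigma$ has level $j$.

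Call a sequent of $\Pi$ \emph{realized} if its colours are correct, the worlds $n^\sigma$ increase weakly along its components, and at each $n^\sigma$ all antecedent formulae of $n$ are true and all consequent formulae are false under $\sigma$. The end sequent is realized and no initial sequent is. It remains to show that a realized conclusion has a realized premise. We treat the rules for which this is not immediate.

\textbf{$(\imp_r)$-rule:} If $B\imp C$ is false at a world, then $C$ is false there and $\tr{B}\cap\fa{C}\neq\emptyset$. The position of $w(B,C)\geq w_0$ selects a realized premise.

\textbf{$(\forall_r)$- and $(\exists_l)$-rules:} The case of colour $*$ is clear. Otherwise $c=c_{Q,k,i}$, where $Q^\sigma$ has a level $j$ with $h(\kappa_j)=k$, and $c^\sigma=s_{j,i}(Q^\sigma)$. It suffices to show that $n^\sigma\in Z_{j,i}$. We claim that a parameter of nesting depth $t$ occurring in $n$ has its value in the set $D^t$ of stage $(j,i)$. In the induction, only a value $s_{j',i'}(q')$ needs attention. If $j'<j$, it lies in $D_{q'}$. If $j'>j$, it was chosen earlier. If $j'=j$, the parameter carries the index $(k,i')$, so $i'<i$ by availability, and again the value was chosen earlier.

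\textbf{$(gap)$-rule:} Both $q=Q^\sigma$ and $q'=Q'^\sigma$ are unattained. If $\tr{q}=\tr{q'}$, then $(\fa{q},\tr{q'})$ is a gap. Its character $(\kappa(q),\kappa(q'))$ is then an edge of $G(W)$ within $U$, which $h$ maps to $(\chi(Q),\chi(Q'))\notin E$. This is impossible. So some world makes exactly one of $q,q'$ true, and a premise is realized.

\textbf{$(end)$-rule:} If $q=Q^\sigma$ were nowhere true, then $\kappa(q)=\cf(W)$ would be a marked vertex in $U$, whereas $\chi(Q)\notin T$. So a premise is realized. \qed
\end{proof}

For completeness we must place a countermodel on a prescribed frame. Fix a set of parameters. A \emph{Hintikka system} on a linear order $X$ assigns to each sentence $B$ a final segment $L(B)$ and an initial segment $R(B)$ such that:
\begin{description}
\item[(H1)] $L(\bot)=\emptyset$, $L(B)\cap R(B)=\emptyset$ for atomic $B$, and for all $B,C,a$,
\[
\begin{aligned}
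L(B\land C)&\subseteq L(B)\cap L(C), & R(B\land C)&\subseteq R(B)\cup R(C),\\
L(B\lor C)&\subseteq L(B)\cup L(C), & R(B\lor C)&\subseteq R(B)\cap R(C),\\
L(B\imp C)&\subseteq R(B)\cup L(C), & R(B\imp C)&\subseteq R(C),\\
L(\forall xB)&\subseteq L(B[a/x]), & R(\exists xB)&\subseteq R(B[a/x]);
\end{aligned}
\]
\item[(H2)] if $R(B\imp C)\neq\emptyset$, then $L(B)\cap R(C)\neq\emptyset$;
\item[(H3)] $R(\forall xB)\subseteq\bigcup_aR(B[a/x])$ and $L(\exists xB)\subseteq\bigcup_aL(B[a/x])$.
\end{description}

\begin{lemma}\label{lem:truth}
Given a Hintikka system, take the parameters as domain and put $\tr{B}=L(B)$ for atomic $B$. Then every sentence $B$ is true on $L(B)$ and false on $R(B)$. In particular, $L(B)\cap R(B)=\emptyset$.
\end{lemma}

\begin{proof}
By induction on the number of logical symbols, treating parameters as atomic. If $w\in R(B\imp C)$, choose $u\in L(B)\cap R(C)$. Since $w\in R(C)$, the world $\max(u,w)$ lies in $L(B)\cap R(C)$, so $B\imp C$ is false at $w$. The other cases follow directly from (H1) and (H3). \qed
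\end{proof}

The next two lemmata are proved in App.~\ref{app}. Two tuples $\vec d,\vec d'$ \emph{have the same position over} $\vec e$ if, for all $p$ and $p'$, the entries $d_p$ and $d'_p$ compare with $e_{p'}$ in the same way.

\begin{lemma}\label{lem:scattered}
Let $I$ be a well-order, and let $f$ map a subset of $I^m$ into a linear order. Suppose that $f(\vec d)<f(\vec e)<f(\vec d')$ never holds when $\vec d$ and $\vec d'$ have the same position over $\vec e$. Then the image of $f$ is scattered.
\end{lemma}

\begin{lemma}\label{lem:embed}
Let $K$ be a set of gaps of a non-empty linear order $X$, and let $W$ be a dense frame. Suppose that:
\begin{enumerate}
\item[(a)] $X$ and $K$ are countable unions of scattered subsets;
\item[(b)] every non-empty convex $P\subseteq X$ without a last element has an increasing cofinal sequence $(x_\alpha)_{\alpha<\cf(P)}$, no proper initial part of which is cofinal in the left half of a gap in $K$; and the dual statement holds;
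\item[(c)] every interval of $W$ contains copies of $|X|$ and $|X|^*$, and gaps of all the characters that occur in $K$.
\end{enumerate}
Then $X$ embeds into $W$ so that no world lies between the images of the two halves of a gap in $K$. If $X$ and $W$ have no last elements and $\cf(X)=\cf(W)$, then the image can moreover be taken cofinal.
\end{lemma}

\begin{theorem}[Completeness]\label{thm:complete}
If $G$ is finite and $W$ is $G$-rich, then $\Log(W)\subseteq\ifl(G)$.
\end{theorem}

\begin{proof}
Let $W$ be $G$-rich via $g$, and suppose that $A\notin\ifl(G)$.

\emph{Step 1: Saturation.} There are countably many choices of a rule together with its displayed formulae, names, and parameter. List each choice infinitely often. Starting from $\emptyset\ \triangleright\ \vdash_oA$, apply each choice bottom-up when it is applicable, retain the principal formula, and pass to an underivable premise. In the limit we obtain a linear order $X$ of names with least element $o$, and a partial colouring $\chi$.

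Let $L(B)$ and $R(B)$ consist of the names whose antecedent, resp.\ consequent, eventually contains $B$. By $(lift)$ and $(lwr)$ these are final, resp.\ initial, segments. Put $B\preceq C$ iff $R(B)\subseteq R(C)$. We have $o\in R(A)$, (H1), and the following.
\begin{description}
\item[(S1)] If $n\in R(B\imp C)$, then $\nm{B,C}\in L(B)\cap R(C)$.
\item[(S2)] If $Q=\forall xB$ and $n\in R(Q)$, then $Q$ has a colour, and $n\in R(B[c/x])$ for every $c$ available for $Q$ at $n$. The same holds for $\exists xB$ and $L$.
\item[(S3)] If $Q,Q'$ meet the side condition of $(gap)$, then $\nm{Q,Q'}\in L(Q)\cap R(Q')$ or $\nm{Q',Q}\in L(Q')\cap R(Q)$.
\item[(S4)] If $Q$ meets the side condition of $(end)$, then $\nm{Q,\bot}\in L(Q)$.
\item[(S5)] Either $B\preceq C$ or $C\preceq B$; and $B\preceq C$ implies $R(B)\subseteq R(C)$.
\end{description}

\emph{Step 2: Stretching.} Fix an ordering of $V$, and well-order $I=\{(k,\xi)\mid k\in V,\ \xi<g(k)\}$ lexicographically. Define expressions and availability as before, now with indices from $I$. A \emph{renaming} is a map on finitely many indices that preserves colours and is strictly increasing. A \emph{basic statement} has one of the forms
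\[
n\in X,\quad n\leq n',\quad n\in L(B),\quad n\in R(B),\quad \chi(Q)=k,\quad B\preceq C .
\]
Fix a non-principal ultrafilter $\mathcal{U}$ on $\mathbb{N}$, and read $\mathcal{U}i$ as ``for $\mathcal{U}$-almost all $i$''. Let $\varphi$ be a basic statement whose indices are among $e_1<\cdots<e_m$, with colours $k_1,\ldots,k_m$. Declare $\varphi$ true iff
\[
\mathcal{U}i_1\cdots\mathcal{U}i_m\ \ \varphi[(k_1,i_1)/e_1,\ldots,(k_m,i_m)/e_m]\ \text{ holds in the structure of Step 1.}
\]
Vacuous quantifiers $\mathcal{U}i$ can be dropped, so this is well defined. They commute with Boolean connectives, so the equivalence extends to Boolean combinations. Also, $i_1<\cdots<i_m$ holds almost always, so the substitution almost always preserves distinctness of expressions and the index condition in availability.

Each property listed in Step 1, including those of the order, the segments, and the partial function $\chi$, is a family of finite Boolean combinations of basic statements; here we use that $V$ is finite. Hence they all hold in the new structure, which we denote by $X,L,R,\chi,\preceq$ from now on. (Of the definition of $\preceq$, we keep only (S5).) By (S1) and (S2), it is a Hintikka system. By construction, renamings preserve the truth values of basic statements, and $|X|\leq\max_kg(k)$.

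Up to renaming there are countably many expressions. Each class has the form $\{t(\vec e)\}$, where $\vec e$ ranges over the increasing tuples with given colours. If $\vec d,\vec d'$ have the same position over $\vec e$, then fixing $\vec e$ and sending $\vec d$ to $\vec d'$ is a renaming. For a class of names in $X$, Lem.~\ref{lem:scattered} thus applies to $\vec e\mapsto t(\vec e)$. For a class of sentences, it applies to $\vec e\mapsto R(t(\vec e))$. Indeed, $R(t(\vec e))\subsetneq R(t(\vec d'))$ gives $t(\vec e)\preceq t(\vec d')$ by (S5), hence $t(\vec e)\preceq t(\vec d)$, hence $R(t(\vec e))\subseteq R(t(\vec d))$. So $X$ and the chain of all sets $R(B)$ are countable unions of scattered subsets.

\emph{Step 3: Critical segments.} Call an initial segment $Y$ of $X$ \emph{critical} if $Y=R(Q)$ for some $Q=\forall xB$ such that no $R(B[a/x])$ includes $Y$. Define critical final segments dually, using $\exists$ and $L$.

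For such $Y$ and $Q$, the set $Y$ is non-empty, and by (S2) $Q$ has a colour $k\neq*$. For $\xi<g(k)$, let $Y_\xi$ consist of the members of $Y$ all of whose $k$-indices are below $(k,\xi)$. By (S2), $Y_\xi\subseteq R(B[c_{Q,k,\xi}/x])$. Therefore
\begin{equation}\label{eq:bound}
\text{each }Y_\xi\text{ has a strict upper bound in }Y.
\end{equation}
The $Y_\xi$ increase and cover $Y$, so these bounds are cofinal in $Y$. Every subset of $Y$ of size below $g(k)$ lies in some $Y_\xi$, by regularity. Hence $Y$ has no last element and $\cf(Y)=g(k)$. The dual statements hold for final segments.

Let $K$ be the set of cuts both of whose halves are critical. These are gaps. Suppose that $(R(Q),L(Q'))\in K$, where $Q,Q'$ show criticality and have colours $k,l$. By Lem.~\ref{lem:truth}, $L(Q)$ lies in the right half and $R(Q')$ in the left half. Both alternatives of (S3) thus fail, so $(k,l)\in E$. The character of the gap is $(g(k),g(l))$. Similarly, if $X$ itself is a critical initial segment $R(Q)$, then $L(Q)=\emptyset$. By (S4) the colour of $Q$ is then marked, so $W$ has no last world and $\cf(X)=\cf(W)$.

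\emph{Step 4: Embedding.} We have verified (a) and (c) of Lem.~\ref{lem:embed}. For (b), take an increasing cofinal sequence in $P$ of length $\mu=\cf(P)$. As $\mu$ is regular and $V$ is finite, we may pass to a cofinal subsequence whose $k$-indices are all below some $(k,\xi_k)\in I$, for each $k$ with $g(k)<\mu$. Suppose that a proper initial part were cofinal in a critical $Y=R(Q)$, where $Q$ has colour $k$. Then $g(k)=\cf(Y)<\mu$, so that part lies in $Y_{\xi_k}$, contradicting~\eqref{eq:bound}. The dual case is the same.

We may therefore assume that $X\subseteq W$, that no world falls into a gap in $K$, and that $X$ is cofinal in $W$ if $X$ is a critical initial segment. Let $W_0$ be the cone with root $o$.

\emph{Step 5: The remaining worlds.} Each $w\in W_0\setminus X$ determines a cut $(Y_w,Z_w)$ of $X$ with $Y_w\neq\emptyset$. If $Y_w$ is not critical, attach $w$ to $Y_w$. Otherwise $Z_w$ is non-empty and not critical, by Step 4, and we attach $w$ to $Z_w$.

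For a segment $S$ of $X$, let $S'$ consist of $S$ and of those $w\in W_0\setminus X$ such that $S$ contains all points sufficiently close to the cut in the half to which $w$ is attached. Then $S'$ is a segment of $W_0$ of the same kind. Given $w$ and finitely many segments, there is an $x\in X$ with $w\in S'$ iff $x\in S$ for each of them. So the sets $L(B)'$ and $R(B)'$ satisfy (H1) and (H2).

For (H3), let $w\in R(\forall xB)'$. If some $n\geq w$ lies in $R(\forall xB)$, then $n\in R(B[a/x])$ for some $a$, and so $w\in R(B[a/x])'$. Otherwise $w\notin X$, $w$ is attached to $Y_w$, and $Y_w=R(\forall xB)$. Since $Y_w$ is not critical, some $R(B[a/x])$ includes it, and again $w\in R(B[a/x])'$. The existential case is dual.

We thus have a Hintikka system on $W_0$ with $o\in R(A)'$. By Lem.~\ref{lem:truth}, $A\notin\Log(W)$. \qed
\end{proof}

\begin{corollary}[Cut-Admissibility]\label{cor:cut}
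For finite $G$ we have $\ifl(G)=\Log(W_G)$, and every sentence derivable with $(cut)$ is derivable without it.
\end{corollary}

\begin{proof}
Apply Thm.~\ref{thm:sound} and~\ref{thm:complete} to the frame of Lem.~\ref{lem:exist}. \qed
\end{proof}

\section{Properties of the Logics of Linear Frames}\label{sec:class}

We first show that the logic of any frame detects which finite digraphs map into its gap digraph.

\begin{lemma}\label{lem:sep}
For each finite digraph $H$ there is a monadic sentence $S_H$ such that, for every frame $W$, we have $S_H\notin\Log(W)$ iff $H\to G(W)$.
\end{lemma}

\begin{proof}
Take unary predicates $p_e,q_e$ for each edge $e$, and put $r_e=\forall x\,p_e(x)$. If $H$ has a marked vertex, take a further predicate $p_\infty$, and say that $\infty$ \emph{leaves} that vertex. For a vertex $k$, put
\[
C_k(x,y)=\bigwedge_{e\text{ leaves }k}(p_e(y)\imp p_e(x))\ \land\bigwedge_{e\text{ enters }k}(q_e(x)\imp q_e(y)).
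\]
Let $S_H$ be the implication whose consequent is the disjunction of the $r_e$ over all edges ($\bot$ if there are none), and whose antecedent is the conjunction of:
\begin{enumerate}
\item $r_e\leftrightarrow\exists x\,q_e(x)$, $\ \forall x((p_e(x)\imp r_e)\imp r_e)$, and $\forall x((r_e\imp q_e(x))\imp r_e)$, for each edge $e$;
\item $\neg\forall x\,p_\infty(x)$ and $\forall x\neg\neg p_\infty(x)$, if there is a marked vertex;
\item $\forall x\forall y(C_k(x,y)\lor C_k(y,x))$, for each vertex $k$.
\end{enumerate}
In a model on a cone, associate with $k$ the families $\fa{p_e(a)}$ for $e$ leaving $k$ and $\tr{q_e(a)}$ for $e$ entering $k$. Assume that every $r_e$ is false at the root. Then item 1 holds at the root iff the two families of $e$ are open, with unions $\fa{r_e}$ and $\tr{r_e}$. Item 2 holds iff the family of $\infty$ is open and covers the cone. Item 3 implies that any two families of $k$ are aligned.

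If $S_H\notin\Log(W)$, then all of this holds on some cone. Send each $k$ to the common length of its families (Lem.~\ref{lem:align}), or to $\omega$ if it has none. Each $(\fa{r_e},\tr{r_e})$ is a gap, so this is a homomorphism to $G(W)$.

Conversely, let $g:H\to G(W)$ be a homomorphism. Choose a gap of character $(g(k),g(l))$ for each edge $(k,l)$, and a root below all these gaps. Write the two halves of each gap, within the cone, as unions of strictly increasing sequences of segments, of lengths $g(k)$ and $g(l)$. Do likewise for the whole cone if there is a mark. Take $D=\prod_kg(k)$, and let the member indexed by $a\in D$ of each family of $k$ be the $a_k$-th term of the corresponding sequence. Then items 1--3 hold at the root and every $r_e$ is false there. \qed
\end{proof}

\begin{theorem}[Classification]\label{thm:class}
Let $W,W'$ be uniform frames with finite gap digraphs. Then $\Log(W)=\ifl(G(W))$, and
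\[
\Log(W')\subseteq\Log(W)\quad\text{iff}\quad G(W)\to G(W').
\]
\end{theorem}

\begin{proof}
The equality follows from Thm.~\ref{thm:sound} and~\ref{thm:complete}. If $G(W)\to G(W')$, then $\Log(W')=\ifl(G(W'))\subseteq\Log(W)$ by Thm.~\ref{thm:sound}. Otherwise $S_{G(W)}\in\Log(W')\setminus\Log(W)$ by Lem.~\ref{lem:sep}. \qed
\end{proof}

In particular, every ordered field of size below $\aleph_\omega$ has an r.e.\ logic. The marked loop yields $\ifl$, and the marked vertex without a loop yields Takano's logic of $\mathbb{R}$.

\begin{corollary}\label{cor:order}
For finite digraphs, $\ifl(G')\subseteq\ifl(G)$ iff $G\to G'$. Every countable partial order embeds into the r.e.\ logics of single frames, ordered by inclusion.
\end{corollary}

\begin{proof}
The first claim follows from Thm.~\ref{thm:class}, Lem.~\ref{lem:exist}, and Cor.~\ref{cor:cut}. For the second, every countable partial order, and hence also its reverse, embeds into the homomorphism order of finite digraphs~\cite[Ch.~3]{HelNes04}. \qed
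\end{proof}

\begin{corollary}\label{cor:nfa}
Let $C_n$ be the unmarked directed cycle of length $n$. The logic $\ifl(C_2)=\Log(W_{C_2})$ is r.e.\ but not finitely axiomatizable over $\ifl$.
\end{corollary}

\begin{proof}
Suppose that finitely many sentences axiomatize it. Choose an odd $n\geq3$ exceeding the numbers $N$ that Thm.~\ref{thm:sound} provides for them. Every proper induced subgraph of $C_n$ is a union of paths, and so maps to $C_2$. Hence the axioms lie in $\Log(W_{C_n})$. It follows that $\ifl(C_2)\subseteq\ifl(C_n)$, so $C_n\to C_2$. This is false for odd $n$. \qed
\end{proof}

The remaining two theorems do not assume uniformity. Fix a propositional variable $r$, and let $B\sqsubset C$ abbreviate $(B\imp C)\imp r$. Consider a model on a cone in which $r$ is false at the root. If $B\sqsubset C$ is true at the root, then $\fa{B}\subsetneq\fa{C}$. The converse holds if $r$ is true at all other worlds.

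Let $A_0$ be the implication with consequent $r$ whose antecedent is the conjunction of:
\begin{enumerate}
\item $\neg\forall x\,u(x)$ and $\forall x\neg\neg u(x)$;
\item $\forall x(u(x)\leftrightarrow\forall y\,p(x,y))$ and $\forall x(u(x)\leftrightarrow\exists y\,q(x,y))$;
\item $\forall x\forall y\exists z((p(x,y)\sqsubset u(z))\land(u(z)\sqsubset u(x)))$ and\\ $\forall x\forall y\exists z((u(x)\sqsubset u(z))\land(u(z)\sqsubset q(x,y)))$;
\item $\forall x\forall y\forall z(C(x,y,z)\lor C(x,z,y))$, where $C(x,y,z)$ is
\[
(u(z)\imp u(y))\land(p(x,z)\imp p(x,y))\land(q(x,y)\imp q(x,z)).
\]
\end{enumerate}

\begin{theorem}[Frames for $\ifl$]\label{thm:if}
For every frame $W$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Log(W)=\ifl$;
\item[(ii)] $A_0\notin\Log(W)$;
\item[(iii)] $W$ has a set $K$ of gaps of character $(\cf(W),\cf(W))$ such that every world lies below a member of $K$, and every member of $K$ is a limit of members of $K$ from both sides.
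\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We refute $A_0$ on the non-negative rationals, taking the positive irrationals as domain. Let $r$, $u(a)$, $p(a,b)$, and $q(a,b)$ be true exactly at the worlds greater than $0$, $a$, $a-1/b$, and $a+1/b$, respectively. Items 1--4 hold at $0$, so $A_0\notin\ifl$.

(ii)$\Rightarrow$(iii). Take a cone at whose root items 1--4 are true and $r$ is false, and fix $a$. By items 1--3, the families $\fa{u(b)}$, $\fa{p(a,b)}$, and $\tr{q(a,b)}$, indexed by $b$, are open. Their unions are the cone, $\fa{u(a)}$, and $\tr{u(a)}$. By item 4 they are aligned. So $(\fa{u(a)},\tr{u(a)})$ is a gap of character $(\cf(W),\cf(W))$, by Lem.~\ref{lem:align}. Let $K$ be the set of these gaps. It is unbounded by item 1, and items 2 and 3 give the limit property.

(iii)$\Rightarrow$(i). Put $\kappa=\cf(W)$. Identify worlds that are not separated by a member of $K$, and let $W'$ be the quotient. Models on $W'$ pull back along the monotone surjection $W\to W'$ with truth preserved in both directions, so $\Log(W)\subseteq\Log(W')$.

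By the limit property, each member of $K$ induces a gap of $W'$ of character $(\kappa,\kappa)$. Any two worlds of $W'$ are separated by such a gap. As $K$ is unbounded, $W'$ has no last world and has cofinality $\kappa$. Hence $W'$ is $G(\mathbb{Q})$-rich, and Thm.~\ref{thm:complete} and~\ref{thm:class} give
\[
\ifl\subseteq\Log(W)\subseteq\Log(W')\subseteq\ifl(G(\mathbb{Q}))=\Log(\mathbb{Q})=\ifl .
\]
This proves (i). \qed
\end{proof}

Thus a single sentence tests whether Lyon's calculus $\calc$ is complete for a given frame. For an ordered field $F$, it is complete iff $F$ has a gap of character $(\cf(F),\cf(F))$.

Frames of size $\aleph_1$ have only finitely many possible gap digraphs. In non-uniform frames, however, stationary sets can take over the role of the cardinals.

\begin{theorem}\label{thm:continuum}
There are $2^{\aleph_0}$ distinct logics of scattered frames of cardinality~$\aleph_1$.
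\end{theorem}

\begin{proof}
In this proof, graphs are undirected and loopless. Let $\Lambda$ be the set of countable limit ordinals. It can be partitioned into infinitely many stationary sets~\cite[Ch.~8]{Jec03}.

\emph{The frames.} Let $\Gamma$ be a graph on $\omega$. Assign pairwise disjoint stationary subsets of $\Lambda$ to the sets $\{m,n\}$ that are not edges, including the singletons. Let $Z_n$ be the union of those assigned to sets containing $n$, and put $Z_\omega=\Lambda$. For $m,n\leq\omega$, the set $Z_m\cap Z_n$ is empty if $\{m,n\}$ is an edge of $\Gamma$, and stationary otherwise.

Let $B_n$ be $\omega_1$ with a copy of $\omega^*$ inserted immediately below each $\delta\in\Lambda\setminus Z_n$. The frame $W^\Gamma=\sum_{n\leq\omega}B_n$ is scattered, has size $\aleph_1$, and ends with $B_\omega=\omega_1$.

\emph{The sentences.} Let $H$ be a finite graph without isolated vertices. Take a binary predicate $\prec$, a unary predicate $p$, and predicates $p_v,q_v$ for each vertex $v$. Put
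\[
\begin{aligned}
\mathit{Lim}(x)={}&\exists y(y\prec x)\land\forall y(y\prec x\imp\exists z(y\prec z\land z\prec x)),\\
\mathit{Gap}_v(x)={}&\big(\forall y(y\prec x\imp p_v(y))\leftrightarrow\exists y\,q_v(x,y)\big)\\
&\land\forall z\big((\exists y\,q_v(x,y))\sqsubset q_v(x,z)\big).
\end{aligned}
\]
Let $A_H$ be the implication with consequent $r$ whose antecedent is the conjunction of:
\begin{enumerate}
\item $\forall x\forall y(x\prec y\lor\neg(x\prec y))$, $\ \neg\forall x\,p(x)$, and $\forall x\neg\neg p(x)$;
\item $\forall x\forall y(x\prec y\imp(u(x)\sqsubset u(y)))$ and $\forall x\forall y(\neg(x\prec y)\imp(u(x)\imp u(y)))$, where $u$ ranges over $p$ and the $p_v$;
\item $\forall x(\mathit{Lim}(x)\imp\mathit{Gap}_v(x)\lor\mathit{Gap}_{v'}(x))$, for each edge $\{v,v'\}$.
\end{enumerate}
We claim that $A_H\notin\Log(W^\Gamma)$ iff $H\to\Gamma$.

Let $g:H\to\Gamma$ be a homomorphism. Take $D=\omega_1$, with $\prec$ its usual order at every world, and make $r$ false at the first world only. Let $p(\alpha)$ be true from the point $\alpha$ of $B_\omega$ onwards, and $p_v(\alpha)$ from the point $\alpha$ of $B_{g(v)}$ onwards. For $\delta\in\Lambda\setminus Z_{g(v)}$ and $n<\omega$, consider the copy of $\omega^*$ below $\delta$ in $B_{g(v)}$, and let $q_v(\delta,n)$ be true from its $n$-th point from the right onwards. All other $q_v$-atoms are false everywhere. Then items 1 and 2 hold, and $\mathit{Gap}_v(\delta)$ holds for $\delta\in\Lambda\setminus Z_{g(v)}$. Item 3 follows, since $Z_{g(v)}\cap Z_{g(v')}=\emptyset$ for each edge.

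Conversely, take a cone at whose root items 1--3 are true and $r$ is false. The relation $\prec$ is the same at all its worlds. For each $u$ in item 2, we have $a\prec b$ iff $\fa{u(a)}\subsetneq\fa{u(b)}$. By item 1, the sets $\fa{p(a)}$ that meet $B_\omega$ form a chain of type $\omega_1$. List them in increasing order as $\fa{p(a_\alpha)}$, $\alpha<\omega_1$. For $\delta\in\Lambda$, each $b\prec a_\delta$ satisfies $b\prec a_\alpha$ for some $\alpha<\delta$. So $\mathit{Lim}(a_\delta)$ holds, and $\forall y(y\prec a_\delta\imp p_v(y))$ is false exactly on
\[
Y_{v,\delta}=\textstyle\bigcup_{\alpha<\delta}\fa{p_v(a_\alpha)} .
\]
Fix $v$ and choose $w_\alpha\in\fa{p_v(a_{\alpha+1})}\setminus\fa{p_v(a_\alpha)}$. This increasing $\omega_1$-sequence eventually stays in one summand $B_{g(v)}$, with $g(v)\leq\omega$. It is cofinal there, as the proper initial segments of a summand are countable. Hence, for a club of $\delta$, the ordinals below $\delta$ in $B_{g(v)}$ are cofinal in $Y_{v,\delta}$.

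If $\mathit{Gap}_v(a_\delta)$ is true at the root, then the complement of $Y_{v,\delta}$ has no first element. For $\delta$ in the club, this means that $\delta\notin Z_{g(v)}$. By item 3, $Z_{g(v)}\cap Z_{g(v')}$ is thus non-stationary for each edge $\{v,v'\}$ of $H$. So $g$ is a homomorphism to $\Gamma$, which proves the claim.

\emph{Counting.} There are finite graphs whose girth and chromatic number are both arbitrarily large~\cite{Erd59}. Let $H_0$ be a triangle, and let $H_{n+1}$ be connected, with girth and chromatic number exceeding the size of $H_n$. For $n<m$, the chromatic number excludes $H_m\to H_n$, and an odd cycle of $H_n$ excludes $H_n\to H_m$. For infinite $J\subseteq\omega$, let $\Gamma_J$ be the disjoint union of the $H_n$ with $n\in J$. Then $A_{H_n}\notin\Log(W^{\Gamma_J})$ iff $n\in J$, so distinct sets $J$ give distinct logics. \qed
\end{proof}

The cardinal $\aleph_1$ is optimal by~\cite{BecGolPre08,BecPre07}. The theorem also shows that uniformity cannot be dropped from Thm.~\ref{thm:class}.

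\section{Conclusion}\label{sec:concl}

We attached to every finite digraph a cut-free linear nested calculus, and showed that these calculi capture the constant-domain logics of all uniform frames with finitely many gap characters. The logics are ordered by reverse homomorphism. We also determined all linear frames whose logic is $\ifl$, and showed that the countability of the G\"odel logics does not extend to frames of size $\aleph_1$.

Several questions remain. Our proof of cut-admissibility is semantic, and a syntactic procedure like that of~\cite{Lyo20} would have to maintain availability under substitution. Cor.~\ref{cor:nfa} raises the question of exactly which logics $\ifl(G)$ are finitely axiomatizable. Last, we have not classified uniform frames with infinite gap digraphs, nor treated non-constant domains, where a new witness may appear at the first world above a cut.

\appendix

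\section{Proofs}\label{app}

\subsubsection*{Proof of Lemma~\ref{lem:scattered}.}
Suppose not. Choose a set $P$ of tuples on which $f$ is injective and has a non-scattered image. Call a subset of $P$ \emph{small} if its image is scattered. Finite unions of small sets are small.

For $p=1,\ldots,m$ in turn, let $\gamma$ be least in $I\cup\{\infty\}$ such that $\{\vec d\in P\mid d_p\leq\gamma\}$ is not small. Replace $P$ by $\{\vec d\in P\mid d_p=\gamma\}$ if this set is not small, and by $\{\vec d\in P\mid d_p<\gamma\}$ otherwise. The new $P$ is not small. For each $\delta\in I$, the comparison of $d_p$ with $\delta$ has the same outcome for all $\vec d\in P$ outside a small set: in the second case, for $\delta<\gamma$, this follows from the minimality of $\gamma$. The property passes to subsets of $P$.

Finally, shrink $P$ so that its image is a copy of $\mathbb{Q}$, and fix $\vec e\in P$. Outside a small set, all members of $P$ have the same position over $\vec e$. Neither the part of $P$ mapped below $f(\vec e)$ nor the part mapped above it is small. Both therefore contain such a member, contrary to the hypothesis. \qed

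\subsubsection*{Proof of Lemma~\ref{lem:embed}.}
A cut \emph{divides} a set if the set meets both halves. A non-empty convex $P\subseteq X$ is \emph{free} if neither of the two cuts bounding it belongs to $K$. In particular, $X$ and all sets $[x,y]$ with $x\leq y$ are free. We use the following observation and its dual.

\begin{description}
\item[$(*)$] A convex set $P$ with least element $x$ can be partitioned into an increasing sequence of free sets, each contained in some $[x,z]$ with $z\in P$, so that every gap in $K$ dividing $P$ divides one of them. The sequence has length $1$ if $P$ has a last element, and $\cf(P)$ otherwise.
\end{description}
In the second case, take a sequence as in (b), and let the $\alpha$-th set consist of the $y\in P$ such that $x_\beta<y\leq x_\alpha$ for all $\beta<\alpha$ (with just $y\leq x_0$ when $\alpha=0$). Its upper cut is not a gap. Its lower cut can be a gap only if $\alpha$ is a limit, and then it is not in $K$ by (b). A cut dividing $P$ but none of these sets is the lower cut of one of them. This proves~$(*)$.

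\emph{Layouts.} A \emph{layout} of a free set $P$ in an interval $J$ of $W$ is a partition of $P$ into free \emph{pieces}, with an order-preserving assignment of pairwise disjoint subintervals of $J$ to the pieces. We require that each gap in $K$ dividing $P$ but no piece is \emph{sealed}: no world lies above all intervals assigned on its left and below all intervals assigned on its right.

Since pieces are free, such a gap has no last piece on its left and no first piece on its right. It therefore stays sealed when the intervals are shrunk. Consequently, replacing each piece by a layout of it in its own interval gives a layout of $P$. Also, intersecting the pieces with a free $P'\subseteq P$ gives a layout of $P'$.

\emph{One scattered set.} Let $S$ be a scattered subset of $X$ or of $K$. A layout of $P$ \emph{resolves} $S$ if each point of $S$ in $P$ forms a piece by itself, resp.\ if no gap in $S$ divides a piece. Call a free set \emph{good} if it has a layout resolving $S$ in every interval. Singletons are good, and the preceding remarks give the first two of the following facts.
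\begin{enumerate}
\item A free subset of a good set is good.
\item A free set having a layout with good pieces in every interval is good.
\item A convex union of two good sets $P_1,P_2$ is good. If neither includes the other, use the pieces $P_1$ and $P_2\setminus P_1$.
\end{enumerate}
We show that every free set is good. Write $x\sim y$ if the closed interval between $x$ and $y$ is good. By facts 1 and 3, this is an equivalence relation with convex classes.

First, a free set $P$ within one class is good. Pick $x\in P$, and partition $\{y\in P\mid y\geq x\}$ by $(*)$. The pieces are good by fact 1. By (c) and density, every interval contains an increasing sequence of disjoint intervals of the required length, and no gap needs sealing. So this set is good by fact 2. The same holds for $\{y\in P\mid y\leq x\}$, and fact 3 applies.

Second, no two classes $P_1<P_2$ are adjacent. Otherwise pick $x\in P_1$ and $y\in P_2$. If the cut between the classes is not in $K$, then $[x,y]\cap P_1$ and $[x,y]\cap P_2$ are free, hence good, and $x\sim y$ by fact 3. If the cut is in $K$, let $(\kappa,\lambda)$ be its character. By $(*)$ and its dual, these two sets split into good pieces, ordered as $\kappa$ and $\lambda^*$. Any interval of $W$ contains a gap of character $(\kappa,\lambda)$. Assign to the pieces intervals converging to that gap from both sides. This seals the cut, so $x\sim y$ by fact 2. Both cases are contradictory.

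If there were more than one class, the classes would thus be densely ordered. We could then choose disjoint sets $[x_t,y_t]$ with $x_t\not\sim y_t$, ordered as $\mathbb{Q}$. Each would contain a point of $S$ or be divided by a gap in $S$, since otherwise it would be good as a single piece. But $S$ is scattered. So there is only one class, and every free set is good.

\emph{The embedding.} By (a), list scattered sets $S_0,S_1,\ldots$ that together cover $X$ and $K$. Begin with any layout of $X$. If a cofinal image is required, begin instead as follows: pick $x\in X$, partition $\{y\mid y\geq x\}$ by $(*)$, add the points below $x$ to the first piece, and assign to the pieces a cofinal increasing sequence of disjoint intervals of $W$.

At stage $n$, replace each piece that is not a singleton by a layout of it, in its own interval, resolving $S_n$. Every $x\in X$ eventually forms a singleton piece. Send $x$ to a world in the interval of that piece. This is an order embedding, and at every stage it maps each piece into its interval. In the cofinal case, the image is therefore cofinal.

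Every gap in $K$ is sealed at some stage. At that stage it has no last piece on its left and no first piece on its right. A world between the images of its halves would thus lie above all the intervals on the left and below all those on the right. No such world exists. \qed

\end{document}
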